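\documentclass[conference,twocolumn,final]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tv}{d_{\mathrm{TV}}}

\title{Worst-Case Optimal Scheduling with Threshold-Based Channel Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Opportunistic scheduling needs channel reports, and the time spent on them is lost to data. We study a downlink with $N$ users, finitely many rates, and channels that are i.i.d.\ over time. Each probe, threshold broadcast and report takes a fraction $\beta$ of a slot. The SDF algorithm of Karaca et al.\ has an overhead that grows linearly in $N$. We determine exactly the largest fraction of the zero-overhead rate region that policies using probes and user-specific threshold polls can guarantee in the worst case. For independent, possibly heterogeneous channels and arbitrary $N$, it is an explicit number $V(\beta)\ge 1-c^*\beta$, where $c^*=3.146\ldots$ solves $c=2+\ln c$. The constant $c^*$ is sharp as $\beta\to0$. For $N$ arbitrarily correlated channels and arbitrary finite rate sets, it is an explicit number $G_N(\beta)$, which tends to $\max\{1-e\tau,0\}$ when $N\to\infty$ and $\beta\ln N\to\tau$. Our algorithms attain these fractions without prior channel or arrival statistics. When $N>3$ and $\beta N<1$, both strictly enlarge the region obtained by probing every user.
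\end{abstract}

\section{Introduction}
\label{sec:intro}
A base station (BS) that shares a fading channel among several users gains throughput by serving each user when its channel is good. If channel state information (CSI) is free, then serving the user with the largest product of backlog and rate stabilizes every arrival rate vector in the interior of the rate region \cite{TE,GNT}. We write $\Lambda_h$ for this hypothetical region. If one report takes a fraction $\beta$ of the slot, then hearing from all $N$ users leaves only $\Lambda_f=(1-\beta N)^+\Lambda_h$.

Karaca, Sarikaya, Ercetin, Alpcan and Boche \cite{K12,K13} proposed the Scheduling and Dynamic Feedback (SDF) algorithm to recover part of this loss. SDF probes the user with the longest queue, broadcasts its rate, and collects reports from the users with a higher rate. The main theorem of \cite{K12} states that, for independent homogeneous channels and $N>3$, SDF supports $(1+\epsilon)\Lambda_f$ with an explicit $\epsilon>0$. With state probabilities $p_k$, the stated region is $(1-\beta c_{\rm SDF})\Lambda_h$, where
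\begin{equation}
c_{\rm SDF}=2+\frac{N-1}{2}\Big(1-\sum_kp_k^2\Big).
\label{eq:sdf}
\end{equation}
The overhead is thus still linear in $N$. This leaves open how much overhead is necessary.

We answer this question in the worst case over channel distributions. We charge probes, broadcasts and collision-free reports as in \cite{K12}, and channels are i.i.d.\ over time. We let the BS poll several times in a slot and use a different threshold for each user. Our algorithms pay for the time needed to distribute these thresholds. The results are the following.
\begin{itemize}
\item For independent channels with arbitrary finite distributions, we support a fraction $V(\beta)\ge1-3.147\beta$ of $\Lambda_h$ for every $N$. When $N>3$ and $\beta N<1$, this gives
\[
\epsilon\ge\frac{\beta(N-3.147)}{1-\beta N},
\]
whereas free CSI would give $\beta N/(1-\beta N)$. For each $\beta$, no fraction above $V(\beta)$ can be guaranteed for all $N$ with probes and threshold polls, even on homogeneous two-state channels (Theorem~\ref{thm:ind}).
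\item For arbitrary correlation between users, we find the optimal guarantee $G_N(\beta)$ over all finite rate sets, for every $N$ and $\beta$ and in the same class of policies. It satisfies $G_N(\beta)=(1-e\beta\ln N)^++O(\beta\sqrt{\ln N})$ for $N\ge3$. It also exceeds $1-\beta N$ whenever $N>3$ (Theorem~\ref{thm:cor}).
\end{itemize}
Optimality here is over a class of channel distributions. We do not claim optimality for each single distribution, nor any delay guarantee.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:stf} presents the scheduling algorithm. Sections~\ref{sec:ind} and~\ref{sec:cor} treat independent and correlated channels. Section~\ref{sec:num} compares the guarantees with SDF, and Section~\ref{sec:conc} concludes.

\section{Related Works}
\label{sec:related}
Three lines of work bear on our problem.

\textbf{Stability with costly CSI}: Gopalan et al.\ \cite{GCS} characterize the stability region when one subset of the channels can be observed per slot. Chaporkar et al.\ \cite{CPAK} charge a fraction of the slot for each individual probe and treat probing as a stopping problem. The closest works are \cite{K12} and its journal version \cite{K13}, which add one threshold broadcast per slot and quantify the gain over $\Lambda_f$. We replace that gain by the optimal guarantee and prove matching converses. Our backlog-dependent frames follow an idea used for switchover delays by Celik et al.\ \cite{CBWM}.

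\textbf{Threshold feedback}: Gesbert and Alouini \cite{GA} let only the users above a threshold report. Hassel et al.\ \cite{HGAO} lower the threshold until some user answers, and our rule for independent channels has this form. Qin and Berry \cite{QB} find the best user in a constant expected number of minislots on a collision channel, where the cost of a minislot does not depend on how many users answer. Shah et al.\ \cite{SMY} optimize timer schemes by a recursion in a Poisson limit. Descending thresholds, constant selection time and Poisson limits are therefore known. What we add is that one Poisson recursion gives a guarantee for every finite $N$, all queue weights and all heterogeneous distributions, and that no adaptive threshold policy has a better one. The proof must control the dependence between the feedback time and the rate that is finally served.

\textbf{Distributed maximum finding}: M\"acker et al.\ \cite{MMM} find the maximum of $N$ arbitrary values by doubling a sampling probability and broadcasting the current maximum. They use about $\log_2N$ broadcasts and at most $2\log_2N+1$ expected replies, and they give an $\Omega(\log N)$ lower bound. Our rule for correlated channels is an optimized form of this idea. We obtain the exact optimum for our objective, including the leading constant $e$, against policies that may use the numerical values of reports and may stop early. Reductions from numerical to comparison-based algorithms go back to Moran et al.\ \cite{MSM}; see \cite{CDFS} for a use with expected rewards. We use a distribution constructed by Gravin et al.\ \cite{GST}. A poll also reveals information through silence, so our reduction needs a further argument.

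\section{System Model}
\label{sec:model}
A BS serves $N$ users in slots of unit length. In slot $t$, user $n$ knows its own rate $R_n(t)\in\{r_1,\dots,r_L\}$, where $r_1>\dots>r_L\ge0$. The vectors $R(t)$ are i.i.d.\ over time with law $P$. We call the channels \emph{independent} if $P$ is a product law, and \emph{correlated} if $P$ is arbitrary.

The arrival vectors $A(t)\ge0$ are i.i.d., are independent of the channels, and have mean $\lambda$ and finite second moments. From a fixed initial state, the queues evolve by
\[
Q_n(t+1)=[Q_n(t)+A_n(t)-D_n(t)]^+,
\]
where $D_n(t)$ is the service offered to user $n$. We write $|q|=\sum_nq_n$. The network is \emph{strongly stable} if $\limsup_{t}t^{-1}\sum_{\tau<t}\E|Q(\tau)|<\infty$.

\subsection{Channel Probing Model}
Fix $\beta\in(0,1)$. We measure feedback time in units of $\beta$, so a slot has length $b=1/\beta$. The BS has two operations.
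\begin{itemize}
\item A \emph{probe} makes one chosen user report its rate. It costs $1$.
\item A \emph{poll} assigns a threshold $\theta_n\in[0,\infty]$ to each user. Every user with $R_n\ge\theta_n$ that has not yet reported in this slot reports its identity and rate. The cost is $1$ plus the number of reports.
\end{itemize}
A \emph{procedure} is an adaptive, possibly randomized, finite sequence of operations, after which at most one user that has reported is scheduled. If the total cost is $C$, the scheduled user receives
\[
D_n=(1-\beta C)^+R_n=\beta(b-C)^+R_n,
\]
and the others receive nothing. A \emph{policy} chooses a procedure in each slot on the basis of the past. SDF is the policy with one probe and one poll at a common threshold.

Our converses allow the policy to know $P$ and $\lambda$, and to announce arbitrary thresholds in one broadcast. Our algorithms use only short broadcasts: a fixed signal in Section~\ref{sec:ind}, and two integers of size at most $NL+1$ in Section~\ref{sec:cor}. Users interpret a broadcast by means of a stored table. The size of the tables depends only on $N$, $L$ and $\beta$, so the BS can send all of them in a fixed number $T_0$ of slots. These slots carry no data.

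For $q\ge0$, let $H(q)=\E[\max_nq_nR_n]$. The rate region with free CSI \cite{TE,GNT}, written in terms of its support function, is
\[
\Lambda_h=\{\lambda\ge0:\ q\cdot\lambda\le H(q)\text{ for all }q\ge0\}.
\]

\begin{definition}
A policy \emph{supports the fraction} $\gamma$ if the network is strongly stable whenever $\lambda+(\eta,\dots,\eta)\in\gamma\Lambda_h$ for some $\eta>0$.
\end{definition}

If $\beta N<1$, then $\gamma\Lambda_h=(1+\epsilon)\Lambda_f$ with $1+\epsilon=\gamma/(1-\beta N)$.

\section{Scheduling and Threshold Feedback (STF) Algorithm}
\label{sec:stf}
The algorithm works in frames. It has two versions, STF-I for independent channels and STF-C for correlated channels. Their probing rules are given in the next two sections.

\medskip
\noindent\fbox{\parbox{0.95\columnwidth}{
\textbf{STF Algorithm} (one frame):
\begin{itemize}
\item Step 1: Let $q$ be the current queue vector, and set $\ell=\lceil(1+|q|)^{1/4}\rceil$.
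\item Step 2 (STF-I only): Use $N\ell$ slots to probe each user $\ell$ times. If user $n$ shows rate $r_k$ in $i$ probes, estimate its probability by $(i+1)/(\ell+L)$. Let $\hat P$ be the resulting product law.
\item Step 3: List the pairs $(n,k)$ by decreasing $q_nr_k$. Break ties by smaller $k$, then by smaller $n$.
\item Step 4: Use $T_0$ slots to send the tables of the probing rule.
\item Step 5: In each of $\ell^2$ data slots, run the probing rule and schedule the reporting user whose pair comes first in the list.
\end{itemize}}}
\medskip

The pair of user $n$ in a slot is the $(n,k)$ with $R_n=r_k$. We call the user with the earliest pair the \emph{best} user. It maximizes $q_nR_n$.

\textbf{Intuition:} When the queues are long, a frame is long enough to make Steps 2 and 4 negligible. It is also short enough that the queues change little relative to their size. The supported fraction is then decided by a single slot with fixed weights.

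\subsection{Analysis of STF Algorithm}
The next two lemmas reduce achievability and converse statements to one slot.

\begin{lemma}
\label{lem:drift}
Let $\gamma\in[0,1]$. Suppose that in every data slot, conditionally on the history at the start of the frame,
\begin{equation}
\E[q\cdot D]\ge\gamma H(q)-\omega(\ell)|q|,
\label{eq:slot}
\end{equation}
where $\omega\ge0$ is bounded and $\omega(\ell)\to0$. Then STF supports the fraction $\gamma$.
\end{lemma}
\begin{IEEEproof}
The frame length $T$ is determined by $q$ and satisfies $0\le T-\ell^2\le N\ell+T_0$. Put $\Delta_n(t)=A_n(t)+r_1$. This bounds both $|A_n(t)-D_n(t)|$ and the change of $Q_n$ in slot $t$. Let $q'$ be the queue vector at the end of the frame. Squaring the queue recursion and summing over the frame gives
\[
q_n'^2-q_n^2\le2q_n\sum_t(A_n(t)-D_n(t))+\Big(\sum_t\Delta_n(t)\Big)^2.
\]
We have $q\cdot\lambda\le\gamma H(q)-\eta|q|$ and $H(q)\le r_1|q|$. With $K_1=\sum_n\E\Delta_n(t)^2$, the conditional mean of $\|q'\|_2^2-\|q\|_2^2$ is therefore at most
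\[
K_1T^2-2T|q|\Big(\eta-r_1\frac{T-\ell^2}{T}-\omega(\ell)\Big).
\]
As $|q|\to\infty$, we have $T=O(\sqrt{|q|})$ and $(T-\ell^2)/T\to0$. So this drift is at most $K_2-\eta T|q|$ for all $q$, for some constant $K_2$.

In the same way, the conditional mean of $\sum_t|Q(t)|$ over the frame is at most $T|q|+T^2\sum_n\E\Delta_n(t)\le2T|q|+K_3$. The first $F$ frames cover the first $F$ slots. Summing the drift over these frames gives
\[
\sum_{t<F}\E|Q(t)|\le\frac2\eta\big(K_2F+\|Q(0)\|_2^2\big)+K_3F,
\]
which proves strong stability.
\end{IEEEproof}

\begin{lemma}
\label{lem:conv}
Suppose that $\E R_n>0$ for all $n$. If, for some nonzero $q\ge0$, every deterministic procedure satisfies $\E[q\cdot D]\le\gamma_0H(q)$, then no policy supports a fraction $\gamma>\gamma_0$.
\end{lemma}
\begin{IEEEproof}
The vector $R(t)$ is independent of the past and of the randomization of the BS. So every policy has $\E[q\cdot D(t)]\le\gamma_0H(q)$, and hence $\E[q\cdot Q(t)]\ge t(q\cdot\lambda-\gamma_0H(q))$.

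The convex set $\Lambda_h$ contains a vector $\lambda^*$ with $q\cdot\lambda^*=H(q)$, obtained by always serving a maximizer of $q_nR_n$. It also contains the positive vector $(\E R_n/N)_n$. For $\gamma_0<\gamma'<\gamma$, a policy supporting $\gamma$ must therefore stabilize $\lambda=\gamma'\lambda^*$. But at this $\lambda$ the mean backlog grows linearly.
\end{IEEEproof}

\section{Performance with Independent Channels}
\label{sec:ind}
Define $u(x)=0$ for $x\le2$. For $x>2$, define $u(x)=\max_{\mu\ge0}\phi(x,\mu)$, where
\begin{equation}
\phi(x,\mu)=e^{-\mu}\Big[u(x-1)+\sum_{i\ge1}\frac{\mu^i}{i!}(x-1-i)^+\Big].
\label{eq:phi}
\end{equation}
The maximum is attained at some $\mu(x)$, because $\phi(x,\cdot)$ is continuous, nonnegative and vanishes at infinity. For all $x$ and $\mu$ we have $\phi(x,\mu)\le u(x)\le(x-2)^+$. Taking $\mu=0$ gives $u(x-1)\le u(x)$. Set
\[
V(\beta)=\beta u(1/\beta).
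\]
One can read $u(x)$ as the expected time left, out of $x$, after polling until someone answers, when each poll draws a Poisson number of reports whose mean we choose.

We now describe the probing rule for $b>2$ and a product law with full support. STF-I applies it to $\hat P$. Define
\[
h_{nk}=\ln\frac{\Pr[R_n\le r_k]}{\Pr[R_n<r_k]}\quad(k<L),\qquad h_{nL}=\infty.
\]
Following the list of Step 3, place consecutive intervals $\mathcal B_{nk}$ of lengths $h_{nk}$ on $(0,\infty)$. The first pair with $k=L$ takes the rest of the half-line, and later pairs get no interval. Let $J=\lceil b-2\rceil$, $s_0=0$, and $s_j=s_{j-1}+\mu(b-j+1)$ for $1\le j\le J$.

\medskip
\noindent\fbox{\parbox{0.95\columnwidth}{
\textbf{Probing rule of STF-I}:
\begin{itemize}
\item Once per frame, the BS draws independent points $z_{nk}\in\mathcal B_{nk}$ with density proportional to $e^{-z}$. A pair with no interval has $z_{nk}=\infty$.
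\item In a slot with $R_n=r_k$, let $Z_n=z_{nk}$.
\item In poll $j=1,\dots,J$, the users with $Z_n\le s_j$ report. Stop after the first poll that draws a report.
\end{itemize}}}
\medskip

These are threshold polls, since $z_{nk}$ is nondecreasing in $k$. The table of user $n$ lists, for each $k$, the first poll that it should answer, if any. A broadcast only signals the next poll.

\begin{lemma}
\label{lem:ind}
For every product law with full support and every $q\ge0$, this rule gives $\E[q\cdot D]\ge V(\beta)H(q)$.
\end{lemma}
\begin{IEEEproof}
Let $\Pi$ be a Poisson process of rate one on $(0,\infty)$. Consider its first point in $\bigcup_k\mathcal B_{nk}$, taken to be $\infty$ if there is none. This point falls in $\mathcal B_{nk}$ with probability
\[
e^{-\sum_{l<k}h_{nl}}(1-e^{-h_{nk}})=\Pr[R_n=r_k],
\]
and it then has density proportional to $e^{-z}$. Different users own disjoint sets, so their first points are independent. We may therefore identify these points with $Z_1,\dots,Z_n,\dots,Z_N$.

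Now $Z=\min_nZ_n$ is the first point of $\Pi$, and it belongs to the best user. Let $w(z)=q_nr_k$ for $z\in\mathcal B_{nk}$. Then $w$ is nonincreasing and $H(q)=\E w(Z)$.

If $Z\in(s_{j-1},s_j]$, let $U=(b-j-i)^+$, where $i$ is the number of points of $\Pi$ in that interval. If $Z>s_J$, let $U=0$. In the first case, the rule makes $j$ polls, receives at most $i$ reports, and schedules the best user. Hence
\begin{equation}
q\cdot D\ge\beta\,U\,w(Z).
\label{eq:Uw}
\end{equation}

Given $Z>z$, the process $\Pi$ beyond $z$ is still Poisson. Backward induction on $j$, starting from $u(b-J)=0$, shows that
\[
\E[U\mid Z>z]=\phi(b-j+1,s_j-z),\quad s_{j-1}\le z\le s_j,
\]
and that this equals $u(b-j+1)$ at $z=s_{j-1}$. In particular, $\E U=u(b)$. The right side is at most $u(b-j+1)\le u(b)$, and $U=0$ when $Z>s_J$. So $\E[U\mid Z>z]\le u(b)$ for every $z$. Subtracting from $\E U=u(b)$ gives
\[
\E[U\one\{Z\le z\}]\ge u(b)\Pr[Z\le z],\quad0\le z\le\infty.
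\]
For each $y\ge0$, the event $\{w(Z)>y\}$ has the form $\{Z\le z\}$ up to a null set. Integrating over $y$, as is customary for prophet inequalities, gives $\E[Uw(Z)]\ge u(b)H(q)$. The lemma follows from \eqref{eq:Uw}.
\end{IEEEproof}

Next, we evaluate $V$. Let $c^*=3.14619\ldots$ be the root of $c=2+\ln c$ that exceeds one.

\begin{lemma}
\label{lem:V}
We have $V(\beta)\ge1-c^*\beta$ for all $\beta$, and $(1-V(\beta))/\beta\to c^*$ as $\beta\to0$.
\end{lemma}
\begin{IEEEproof}
Put $c(x)=x-u(x)$, so that $V(\beta)=1-\beta c(b)$. Let $X_\mu$ be Poisson with mean $\mu$. For $x>2$, \eqref{eq:phi} becomes
\begin{equation}
c(x)=\min_{\mu\ge0}\big\{1+\E\min(X_\mu,x-1)+e^{-\mu}c(x-1)\big\}.
\label{eq:c}
\end{equation}
For $x\le2$ we have $c(x)\le c^*$. If $c(x-1)\le c^*$, then $\mu=\ln c^*$ gives $c(x)\le2+\ln c^*=c^*$. This proves the first claim.

Let $\underline c=\liminf_{x\to\infty}c(x)\in[2,c^*]$, and take $x_i\to\infty$ with $c(x_i)\to\underline c$. The minimizers $\mu(x_i)$ are bounded, since otherwise the middle term of \eqref{eq:c} would be unbounded. Along a subsequence they converge to some $\mu$, and
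\[
\underline c\ge1+\mu+e^{-\mu}\underline c\ge2+\ln\underline c.
\]
Since $c-\ln c$ increases on $[1,\infty)$, we get $\underline c\ge c^*$.
\end{IEEEproof}

\begin{theorem}
\label{thm:ind}
Let $0<\beta<1$.
\begin{enumerate}
\item For every $N$, every finite rate set and all independent channels, STF-I supports the fraction $V(\beta)\ge1-c^*\beta$. In particular, if $N>3$ and $\beta N<1$, it supports $(1+\epsilon)\Lambda_f$ with
\[
\epsilon=\frac{\beta(N-c^*)}{1-\beta N}>0.
\]
\item For every $\gamma>V(\beta)$ and all sufficiently large $N$, there are independent homogeneous two-state channels on which no policy of Section~\ref{sec:model} supports $\gamma$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We start with the first part. If $b\le2$, then $V(\beta)=0$ and there is nothing to prove. Otherwise, fix $q$ and $\hat P$. Both $\max_nq_nR_n$ and the average of $q\cdot D$ over the points $z_{nk}$ are functions of $R$ with values in $[0,r_1|q|]$. Apply Lemma~\ref{lem:ind} to $\hat P$ and change the law to $P$ on both sides. This gives
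\[
\E[q\cdot D\mid\hat P]\ge V(\beta)H(q)-2r_1|q|\,\tv(P,\hat P),
\]
where $\tv$ is the total variation distance. So \eqref{eq:slot} holds with $\omega(\ell)=2r_1\E\,\tv(P,\hat P)$, which tends to zero by the law of large numbers. Lemmas~\ref{lem:drift} and~\ref{lem:V} finish this part.

For the second part, let each rate be $1$ (ON) with probability $p$ and $0$ (OFF) otherwise. Let $v(x)$ be the supremum of
\[
\E[(x-C)^+\one\{\text{an ON user is scheduled}\}]
\]
over all procedures and all numbers of users. The function $v$ is nondecreasing. With $d=p(b^2+b)$, we claim that
\begin{equation}
v(x)\le u(x)+\lceil x\rceil d,\qquad-1<x\le b.
\label{eq:v}
\end{equation}
Both sides vanish on $(-1,0]$. For the induction step, consider the first operation. If it produces no ON report, each user is either known to be OFF or still has its original independent law. Users known to be OFF can be discarded, so the continuation is worth at most $v(x-1)$.

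A probe is thus worth at most $pb+v(x-1)$, which obeys \eqref{eq:v}. Consider a poll that gives $k$ users a threshold in $(0,1]$ and $k'$ users the threshold $0$. If $k'\ge b$, the reward is zero. Otherwise, the event that one of these $k'$ users is ON contributes at most $b^2p$. The number $X$ of reports from the $k$ users is binomial with parameters $k$ and $p$, and is independent of that event. Put $f(0)=u(x-1)$ and $f(i)=(x-1-i)^+$ for $i\ge1$. The poll is worth at most
\[
b^2p+\E f(X)+\lceil x-1\rceil d.
\]
The total variation distance between this binomial law and the Poisson law of mean $kp$ is at most $p$ \cite{BH}. Since $0\le f\le b$, we get $\E f(X)\le\phi(x,kp)+bp\le u(x)+bp$. This proves \eqref{eq:v}.

For $q=(1,\dots,1)$, every procedure therefore satisfies
\[
\frac{\E[q\cdot D]}{H(q)}\le\frac{V(\beta)+p\lceil b\rceil(b+1)}{1-(1-p)^N}.
\]
With $p=N^{-1/2}$, the right side tends to $V(\beta)$ as $N\to\infty$. Lemma~\ref{lem:conv} gives the result.
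\end{IEEEproof}

\section{Performance with Correlated Channels}
\label{sec:cor}
Rank $m$ old and $k$ new items uniformly at random. Let $X_{m,k}$ be the number of new items ranked above all old ones, with $X_{0,k}=k$. Then $\E X_{m,k}=k/(m+1)$. Define $g_N(x)=x^+$ and, for $m=N-1,\dots,0$,
\begin{align}
g_m(x)=\max\Big\{&\frac mNx^+,\quad g_{m+1}(x-1),\notag\\
&\max_{1\le k\le N-m}\E\,g_{m+k}(x-1-X_{m,k})\Big\}.
\label{eq:g}
\end{align}
By induction, $g_m$ is nondecreasing and $0\le g_m(x)\le x^+$. Set
\[
G_N(\beta)=\beta g_0(1/\beta).
\]
Only the positive arguments among $b,b-1,\dots$ matter, so the recursion has $O(Nb)$ states.

\medskip
\noindent\fbox{\parbox{0.95\columnwidth}{
\textbf{Probing rule of STF-C}: Once per frame, number the users uniformly at random. In each slot, start with $m=0$, and let $x$ be $b$ minus the cost so far. Stop if $m=N$. Otherwise, follow a term that attains the maximum in \eqref{eq:g}:
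\begin{itemize}
\item First term: stop.
\item Second term: probe user $m+1$ and increase $m$ by one.
\item Third term: poll the first $m+k$ users and increase $m$ by $k$. A polled user reports if its pair precedes all pairs reported before this poll.
\end{itemize}}}
\medskip

The pairs of one user are listed by decreasing rate, so these are threshold polls. A table contains the user's number and the list positions of its pairs. A broadcast contains $m+k$ and the position of the earliest reported pair.

\begin{theorem}
\label{thm:cor}
Let $N\ge1$ and $0<\beta<1$.
\begin{enumerate}
\item For every finite rate set and every joint law $P$, STF-C supports the fraction $G_N(\beta)$.
\item For every $\gamma>G_N(\beta)$, there are a finite rate set and an exchangeable law $P$ on which no policy of Section~\ref{sec:model} supports $\gamma$.
\item For $N\ge3$,
\begin{align}
G_N(\beta)&\ge1-\beta\min\Big\{\frac{N+3}2,\,1+e\lceil\ln N\rceil\Big\},\label{eq:Glow}\\
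G_N(\beta)&\le(1-e\beta\ln N)^++9\beta\sqrt{\ln N}.\label{eq:Gup}
\end{align}
Hence $G_N(\beta)>1-\beta N$ for $N>3$. Moreover, $G_N(\beta)\to(1-e\tau)^+$ when $N\to\infty$ and $\beta\ln N\to\tau<\infty$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Fix $q$ and the channel vector $R$. The random numbering makes the ranking of the users uniform. At every stage, the best of the first $m$ users has reported, and the states $(m,x)$ visited so far depend only on the relative ranking of these $m$ users. Given that relative ranking, a poll of $k$ further users draws a number of reports distributed as $X_{m,k}$. Also, the best of all users is among the first $m$ with probability $m/N$. Backward induction in \eqref{eq:g} gives
\[
\E[(b-C)^+\one\{\text{the best user is scheduled}\}\mid R]=g_0(b).
\]
Thus $\E[q\cdot D\mid R]\ge G_N(\beta)\max_nq_nR_n$ for every $R$. Lemma~\ref{lem:drift} with $\omega=0$ proves the first part.

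Any fixed sequence of actions that reaches $m=N$ shows that $g_0(b)\ge b-\E C$. A poll that takes $m$ to $m'$ has mean cost $(m'+1)/(m+1)$. One probe followed by one poll of all users therefore costs $(N+3)/2$ on average. Alternatively, after one probe, repeatedly take $m'=\min\{N,\lfloor e(m+1)\rfloor-1\}$. Each such poll has mean cost at most $e$, and $m'\ge\min\{N,em\}$. So $\lceil\ln N\rceil$ polls suffice. This proves \eqref{eq:Glow}.

Appendix~\ref{app:conv} proves the second part, and Appendix~\ref{app:asym} proves \eqref{eq:Gup}.
\end{IEEEproof}

The second part of Theorem~\ref{thm:cor} uses a very large number of widely separated rates. The next lemma shows that a logarithmic overhead is already necessary with two rates.

\begin{lemma}
\label{lem:onoff}
For every $\gamma>(1-\beta\log_2N)^++\beta/\ln2$, there is a joint law of $N$ ON/OFF channels on which no policy of Section~\ref{sec:model} supports $\gamma$.
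\end{lemma}
\begin{IEEEproof}
Take $\rho>1$. Let $q_n=\rho^{-n}$ and $R_n=\one\{n\ge\nu\}$, where $\Pr[\nu=i]$ is proportional to $\rho^i$ on $\{1,\dots,N\}$. The maximum weight is $\rho^{-\nu}$, and every other user has at most $1/\rho$ times this weight. With $\E_0$ denoting expectation under a uniform $\nu$,
\[
\frac{\E[q\cdot D]}{H(q)}\le\frac1\rho+\beta\,\E_0[(b-C)^+\one\{\nu\text{ is scheduled}\}].
\]
Fix a deterministic procedure. Encode the outcome of a probe by one bit. The possible ON sets are nested, so the outcome of a poll is determined by its number $i$ of ON reports. Encode it by $i$ ones and a zero. Complete runs then form a prefix-free code with lengths at most $C$. So at most $2^y$ values of $\nu$ lead to scheduling user $\nu$ at cost at most $y$. The last expectation is therefore at most
\[
\int_0^b\min\{1,2^y/N\}\,dy\le(b-\log_2N)^++1/\ln2.
\]
Take $\rho$ large and apply Lemma~\ref{lem:conv}.
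\end{IEEEproof}

\section{Numerical Results}
\label{sec:num}
Table~\ref{tab:num} evaluates the formulas for $\beta=0.02$; no simulation is involved. The SDF row uses \eqref{eq:sdf} with five equally likely states. With $N=20$, this is one of the settings of \cite{K12}. The STF-C row uses two probes followed by polls up to $m=7,20$ for $N=20$, and up to $m=6,16,40$ for $N=40$.

\begin{table}[h]
\renewcommand{\arraystretch}{1.25}
\centering
\caption{Fraction of $\Lambda_h$ for $\beta=0.02$}
\label{tab:num}
\begin{tabular}{|l|l|c|c|}
\hline
Algorithm & Channels & $N=20$ & $N=40$\\\hline
Probe all users & any & $0.600$ & $0.200$\\
SDF, as stated in \cite{K12} & i.i.d.\ uniform & $0.808$ & $0.648$\\
STF-C & any & $\ge0.854$ & $\ge0.816$\\
STF-I & independent & $\ge0.937$ & $\ge0.937$\\\hline
\end{tabular}
\end{table}

In general, $c^*<c_{\rm SDF}$ once $(N-1)(1-\sum_kp_k^2)\ge2.3$. This covers all uniform channels with $L\ge2$ and $N\ge6$. For very few users or nearly deterministic channels, SDF can have an overhead below $c^*$.

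The value \eqref{eq:sdf} can also be optimistic, because its derivation treats the number of reports as independent of the maximum weight. Take i.i.d.\ ON/OFF channels with ON probability $p\in(0,1)$, $N\ge2$ and $\beta(N+1)<1$. Put $h=1-(1-p)^N$. The poll of SDF draws $(N-1)p(1-p)$ reports on average, all in slots in which some user is ON. Its total throughput is thus at most $(1-2\beta)h-\beta(N-1)p(1-p)$, which is less than $(1-\beta c_{\rm SDF})h$. Our proofs do not use \eqref{eq:sdf}.

\section{Conclusion}
\label{sec:conc}
We have determined the best worst-case fraction of the hypothetical rate region that probes and threshold polls can support over channels that are i.i.d.\ in time. With independent users, the loss is at most $3.147\beta$ for any number of users. With arbitrary correlation and arbitrary finite rate sets, the loss is $\min\{1,e\beta\ln N\}$ up to $O(\beta\sqrt{\ln N})$. The exact guarantee for a fixed number of independent users, or for correlated channels with a fixed number of rates, remains open. So does the delay needed to attain these guarantees.

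\appendices
\section{Proof of Theorem \ref{thm:cor}, Part 2}
\label{app:conv}
We use the following result of Gravin, Sun and Tang.

\begin{lemma}[{\cite[Lemma 2.4]{GST}}]
\label{lem:osi}
For every $N$ and $\delta>0$, there are an integer $L$ and random integers $1\le Y_1<\dots<Y_{N+1}\le L$ with the following property. For all index sets $I,I'\subseteq\{1,\dots,N+1\}$ of equal size, the increasing subsequences $Y_I$ and $Y_{I'}$ satisfy $\tv(Y_I,Y_{I'})\le\delta$.
\end{lemma}

Let $\sigma$ be a uniform permutation of $\{1,\dots,N\}$, independent of $Y$. Give user $n$ the \emph{level} $y_n=Y_{\sigma(n)}$ and the rate $\rho^{y_n}$, where $\rho>1$. No user has the level $Y_{N+1}$. Write $P_0$ and $\E_0$ for this law and its expectation. We regard thresholds as levels in $\{1,\dots,L+1\}$, and we take $q=(1,\dots,1)$.

Fix a deterministic procedure. Every operation costs at least one, so we may assume that it makes at most $\lceil b\rceil$ operations. We first show that
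\begin{equation}
\E_0[(b-C)^+\one\{\text{best is scheduled}\}]\le g_0(b)+O(\delta).
\label{eq:ord}
\end{equation}
Throughout this appendix, implied constants depend only on $N$ and $b$.

\subsection{Thresholds Rarely Separate the Higher Levels}
A \emph{pattern} lists the types of the operations made so far and the set of users that reported in each. There are $O(1)$ patterns. Fix a pattern, with set of reporters $S$, and fix a user $n$. The threshold given to $n$ in the next operation is a function $\theta(y_S)$ of the reported levels. We set $\theta=L+1$ where the pattern cannot occur or the next operation is not a poll.

Condition on $\sigma$, and let $j=\max\sigma(S)$, with $j=0$ if $S$ is empty. Then $\theta$ is a fixed function of $Y_{\sigma(S)}$. Apply Lemma~\ref{lem:osi} to $\sigma(S)\cup\{j+1\}$ and $\sigma(S)\cup\{N+1\}$. In both sets the added index is the largest, so
\[
P_0[\theta\le Y_{N+1}\mid\sigma]-P_0[\theta\le Y_{j+1}\mid\sigma]\le\delta.
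\]
Thus $Y_{j+1}<\theta\le Y_{N+1}$ has probability at most $\delta$. By a union bound over patterns and users, the following holds outside an event of probability $O(\delta)$.

\smallskip
\noindent$(\ast)$ In every poll, a user reports if its threshold is at most $Y_{N+1}$ and its level exceeds all previously reported levels.

\subsection{Comparison with the Recursion}
Let $\mathcal K_i$ be the set of users that were probed, or given a threshold at most $Y_{N+1}$, in the first $i$ operations. It contains every user that has reported so far.

Put $x_0=b$. After a probe, let $x_{i+1}=x_i-1$. After a poll, let $x_{i+1}=x_i-1-X$, where $X$ counts the users of $\mathcal K_{i+1}\setminus\mathcal K_i$ whose level exceeds all levels in $\mathcal K_i$. Under $(\ast)$ all these users report, so $x_i$ is at least $b$ minus the cost of the first $i$ operations.

Let $\Phi_i=g_{|\mathcal K_i|}(x_i)$ if the procedure makes at least $i$ operations. If it stops after exactly $i$ operations, let all later values of $\Phi$ be $x_i^+\one\{\text{best}\in\mathcal K_i\}$. Then $\Phi_0=g_0(b)$, and the left side of \eqref{eq:ord} is at most $\E_0\Phi_{\lceil b\rceil+1}+O(\delta)$. It suffices to prove
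\begin{equation}
\E_0\Phi_{i+1}\le\E_0\Phi_i+O(\delta).
\label{eq:step}
\end{equation}

Partition the runs with at least $i$ operations into $O(1)$ events $\mathcal E$. Each event specifies the types of the first $i$ operations, the sets $\mathcal K_1,\dots,\mathcal K_i$, the numbers $x_1,\dots,x_i$, and the next decision. That decision is either to stop, or a type of operation together with $\mathcal K_{i+1}$. Fix $\mathcal E$, and write $\mathcal K$, $m$ and $x$ for the specified values of $\mathcal K_i$, $|\mathcal K_i|$ and $x_i$.

The indicator of $\mathcal E$ is a function of $(y_{\mathcal K},Y_{N+1})$. Indeed, we can replay the procedure from these data: as long as the sets agree with the specified ones, only users in $\mathcal K$ can report, and their levels are known.

Let $\mathcal O$ be the relative order of $\sigma$ on $\mathcal K$. The vector $(y_{\mathcal K},Y_{N+1})$ is a rearrangement of $Y_{\sigma(\mathcal K)\cup\{N+1\}}$, and the rearrangement is determined by $\mathcal O$. Lemma~\ref{lem:osi} therefore gives
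\begin{equation}
\big|P_0[\mathcal E\mid\sigma]-P_0[\mathcal E\mid\mathcal O]\big|\le\delta.
\label{eq:close}
\end{equation}

On $\mathcal E$, the value $\Phi_{i+1}$ equals a function $\psi(\sigma)\in[0,b]$. There are four cases.
\begin{itemize}
\item For a stop, $\psi=x^+\one\{N\in\sigma(\mathcal K)\}$.
\item For an operation that adds no user to $\mathcal K$, $\psi=g_m(x-1)$.
\item For a probe of a new user, $\psi=g_{m+1}(x-1)$.
\item For a poll that adds $k\ge1$ users, $\psi=g_{m+k}(x-1-X)$, where $X$ is a function of $\sigma$ with the law of $X_{m,k}$.
\end{itemize}
In each case, $\E_0\psi\le g_m(x)$ by the definition and monotonicity of $g_m$. Also, $\psi$ is unchanged when the values of $\sigma$ are permuted within $\mathcal K$, so $\psi$ is independent of $\mathcal O$. By \eqref{eq:close},
\begin{align*}
\E_0[\Phi_{i+1}\one_{\mathcal E}]
&\le\E_0\big[\psi\,P_0[\mathcal E\mid\mathcal O]\big]+b\delta\\
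&\le g_m(x)P_0[\mathcal E]+b\delta
=\E_0[\Phi_i\one_{\mathcal E}]+b\delta.
\end{align*}
On runs that stopped earlier, $\Phi_{i+1}=\Phi_i$. Summing over $\mathcal E$ proves \eqref{eq:step}, and hence \eqref{eq:ord}.

\subsection{The Channel Law}
Let $R_{\max}=\max_nR_n$ and $\zeta=\E_0[1/R_{\max}]$. Define the channel law by
\[
P(R)=\frac{P_0(R)}{\zeta R_{\max}}.
\]
It is exchangeable and has $H(q)=1/\zeta$. The outcome of a deterministic procedure is a function of $R$. Every user other than the best has rate at most $R_{\max}/\rho$. By \eqref{eq:ord},
\[
\frac{\E[q\cdot D]}{H(q)}=\E_0\Big[\frac{q\cdot D}{R_{\max}}\Big]\le G_N(\beta)+O(\delta)+\frac1\rho.
\]
Choose $\delta$ small and $\rho$ large, so that the right side is below $\gamma$. Lemma~\ref{lem:conv} completes the proof.\hfill\IEEEQED

\section{Proof of \eqref{eq:Gup}}
\label{app:asym}
We first show that, for $0<z<1$ and $X=X_{m,k}$,
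\begin{equation}
\E z^X\le\Big(1+\frac{(1-z)k}{m+1}\Big)^{-1}.
\label{eq:pgf}
\end{equation}
For $m=0$, this follows from $z^{-k}\ge1+k(1-z)$. For $m\ge1$, reading the ranking from the top gives $\Pr[X>i]=\Pr[X=i](k-i)/m$ for $0\le i\le k$. Hence
\begin{align*}
1-\E z^X&=(1-z)\sum_{i\ge0}z^i\Pr[X>i]\\
&=\frac{1-z}m\E[z^X(k-X)]\ge\frac{(1-z)k}{m+1}\E z^X.
\end{align*}
The last step uses $\E X=k/(m+1)$ and the fact that two decreasing functions of $X$ have nonnegative covariance. This proves \eqref{eq:pgf}.

Let $\alpha=(\ln N)^{-1/2}\in(0,1)$ and $\kappa=\alpha/(e(1-\alpha))$. For $a\ge1$, we have $\ln a\le a^{1-\alpha}/(e(1-\alpha))$, and so
\[
a^\alpha-1\le\alpha a^\alpha\ln a\le\kappa a.
\]
Take $a=(m+k+1)/(m+1)$ and $z=e^{-\kappa}$. By \eqref{eq:pgf},
\begin{equation}
\E e^{-\kappa(1+X)}\le\frac1{1+(e^\kappa-1)a}\le\frac1{1+\kappa a}\le a^{-\alpha}.
\label{eq:mg}
\end{equation}

Run the probing rule of STF-C and consider $\max\{m+1,3\}^\alpha e^{-\kappa C}$, where $C$ is the cost so far. By \eqref{eq:mg}, a poll does not increase its conditional mean. A probe multiplies it by at most $(4/3)^\alpha e^{-\kappa}\le1$, since $\ln(4/3)<1/e$. There are at most $N$ operations, so its final mean is at most $3^\alpha$. Since $m/N\le(m/N)^\alpha$, the final values of $m$ and $C$ satisfy
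\[
\E\Big[\frac mN\one\{C\le y\}\Big]\le\min\{1,e^{\kappa(y-y_0)}\},
\]
where $y_0=e(1-\alpha)\ln(N/3)$. Integrating over $0\le y\le b$ gives
\[
g_0(b)=\E\Big[\frac mN(b-C)^+\Big]\le(b-y_0)^++\frac1\kappa.
\]
Finally, $y_0\ge e\ln N-e\sqrt{\ln N}-e\ln3$ and $1/\kappa\le e\sqrt{\ln N}$. Since $2e+e\ln3<9$ and $\ln N\ge1$, we obtain $g_0(b)\le(b-e\ln N)^++9\sqrt{\ln N}$. Multiplying by $\beta$ gives \eqref{eq:Gup}.\hfill\IEEEQED

\end{document}
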